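\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\H{{\cal H}}
\def\T{{\cal T}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\bfe{{\bf e}}
\def\bfv{{\bf v}}
\def\v{\vskip 1em}
\def\endproof{\hfill$\square$\goodbreak\v}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bf The Ball Maximizes the Slicing Cost and the Eradication Time in Sufficiently High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two optimization problems are studied on a bounded open subset of $\R^n$: slicing it at least cost, and clearing it of an invasive population in least time. Let $n$ be larger than an absolute constant, which we do not compute. It is proved that, among all such sets of given volume, the ball has the largest slicing cost and, for every bound on the control effort, the largest eradication time. No convexity, connectedness or regularity is assumed. Both inequalities come with a remainder which is quadratic in the asymmetry of the set. This establishes the high-dimensional form of a conjecture of Bressan, Chiri and Marchini. In the plane, where the conjecture was posed, we obtain it only up to a factor $1.068$.
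\end{abstract}

\section{Introduction}
\label{s:1}

In the model of \cite{BCS1,BCS2}, a region $\Omega(t)$ occupied by an invasive population spreads with unit speed, while a controller acts along its boundary. Moving the boundary inward with normal speed $\beta$ takes an {\bf effort} $E(\beta)\doteq\max\{0,1+\beta\}$ per unit surface area. As in \cite{BMS}, we let the population live on an island, that is, a nonempty bounded open set $G\subset\R^n$ which it cannot leave. The available resources are expressed by the constraint
\begin{equation}\label{EM}
\int_{G\cap\partial\Omega(t)}E\bigl(\beta(t,x)\bigr)\,\H^{n-1}(dx)~\le~M .
\end{equation}
We write $\H^k$ for Hausdorff measure, $|\cdot|$ for volume, $B$ for the open unit ball, and $\omega_n\doteq|B|$. The papers just quoted deal with $n=2$, but their weak formulation of (\ref{EM}) makes sense in any dimension.

\begin{definition}\label{d:11}
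Let $\Omega\subset\,]0,T[\,\times G$ have finite perimeter in this cylinder, with inner normal $(\nu_0,\nu')\in\R\times\R^n$ and sections $\Omega(t)$. It is an {\bf admissible motion with effort $M$} if, for all $0\le t_1<t_2\le T$,
\begin{equation}\label{adm}
\int_{\partial^*\Omega\cap(]t_1,t_2[\times G)}\max\bigl\{-\nu_0+|\nu'|,\,0\bigr\}\,d\H^n~\le~M(t_2-t_1).
\end{equation}
It is {\bf monotone} if the sets $\Omega(t)$ decrease in time.
\end{definition}

We are concerned with the following two problems.
\begin{itemize}
\item[{\bf (MTP)}] {\bf Minimum Time Problem.} {\it Minimize $T$ over all admissible motions with effort $M$ such that $\Omega(0+)=G$ and $\Omega(T-)=\emptyset$, in the ${\bf L}^1$ sense.}
\item[{\bf (OSP)}] {\bf Optimal Slicing Problem.} {\it Over all increasing families of sets $\Omega(t)\subseteq G$ with $|\Omega(t)|=t$, minimize}
$$\int_0^{|G|}\H^{n-1}\bigl(G\cap\partial\Omega(t)\bigr)\,dt .$$
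\end{itemize}
The two infima are the {\bf eradication time} $\T(G,M)\in\,]0,+\infty]$ and the {\bf slicing cost} $V(G)$. They are closely related. A smooth slicing whose slices have area $P(t)<M$ can be run through in time
$$\int_0^{|G|}\frac{dt}{M-P(t)}~=~\frac{|G|}{M}+\frac1{M^2}\int_0^{|G|}P(t)\,dt+\cdots$$

Suppose that only the volume of the island is known. How large can $V$ and $\T$ be? Bressan, Chiri and Marchini \cite{BCM} conjectured that, among all bounded open plane sets of given area, the disc has the largest slicing cost. They treated ellipses and triangles. Our main result answers the question, for both problems, in every sufficiently high dimension.

Let $G^*$ be the ball centered at the origin with $|G^*|=|G|$, and let $R$ be its radius. The area of an equatorial section of $G^*$ and the asymmetry of $G$ are
$$M^*\doteq\omega_{n-1}R^{n-1},\qquad\qquad \alpha(G)\doteq\min_{x\in\R^n}\frac{|G\,\triangle\,(x+G^*)|}{|G|}\,.$$

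\begin{theorem}\label{t:1}
There exist absolute constants $n_0$ and $c_0>0$ such that the following holds for every $n\ge n_0$ and every nonempty bounded open set $G\subset\R^n$.
\begin{itemize}
\item[(i)] The slicing costs satisfy
$$V(G)~\le~\Big(1-\frac{c_0}{n}\,\alpha(G)^2\Big)\,V(G^*).$$
\item[(ii)] The time $\T(G^*,M)$ is finite if and only if $M>M^*$. For each such $M$, a monotone motion with effort $M-\frac{c_0}{n}\alpha(G)^2M^*$ clears $G$ within time $\T(G^*,M)$.
\end{itemize}
In particular, for $n\ge n_0$ one has
\begin{equation}\label{main}
V(G)\le V(G^*),\qquad\qquad \T(G,M)\le\T(G^*,M)\quad\hbox{for all }M>0 .
\end{equation}
Unless $G$ is a ball up to a null set, the first inequality is strict, and so is the second one for $M\ge M^*$.
\end{theorem}

The factor $1/n$ in (i) has the optimal order, see Example~\ref{ex:61}. Our proof gives no numerical value for $n_0$, and it does not settle the planar conjecture. For $n=2$ we only show that $V(G)\le1.068\,V(G^*)$.

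The closest earlier results are the following. In the plane, it is shown in \cite{BMS} that eradication is possible when $M$ exceeds the min-max width of $G$, and {\bf (MTP)} is solved for a disc. Guth's inequality \cite{Gu} bounds the width by $C(n)|G|^{(n-1)/n}$, with a constant that is not sharp. For a single cut bisecting a convex plane set, the extremality of the disc was proved in \cite{EFKNT}. The argument for ellipses in \cite{BCM} compares isoperimetric profiles, and needs the isoperimetric regions of $G$ to be nested. For a general set this route is not available.

We use instead the level sets of a random function. Parallel hyperplanes suffice when $G$ is far from a ball. They cannot suffice in general, because the optimal slices of the ball are curved. We therefore extend these curved slices to all of $\R^n$, center them suitably, and rotate them at random. This is modeled on Weinberger's proof \cite{W} of the Szeg\H{o}--Weinberger inequality, and it yields a favorable first order term. Unlike Weinberger's integrals, however, our costs are nonlinear in ${\bf 1}_G$, and the remainder is of the same order in $\alpha(G)$ as the gain. The main point is that in high dimension the remainder carries a small coefficient, for arbitrarily rough sets and uniformly in $M$.

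Several tools are borrowed. The use of energy integrals to control random projections is classical \cite{Fa,Ma}. The study of high-dimensional projections through moments of their characteristic functions follows \cite{DF}. We also use a transport inequality from \cite{OV} and the rearrangement inequality of \cite{BLL}.

Section~\ref{s:2} constructs the strategies and reduces Theorem~\ref{t:1} to two propositions. The key estimate is derived in Section~\ref{s:3}, and the propositions are proved in Sections~\ref{s:4} and~\ref{s:5}. Section~\ref{s:6} discusses low dimensions and sharpness. The computations for the ball are collected in the Appendix.

\section{Strategies generated by a Lipschitz function}
\label{s:2}

Rescaling space and time by the same factor, we assume from now on that $|G|=\omega_n$. Call $\mu$ and $\mu_0$ the uniform probability measures on $G$ and on $B$. The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular, they never depend on $n$, $G$ or $M$. Efforts will be written as
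$$M=\sqrt n\,\omega_n\,m,\qquad\qquad M^*=\sqrt n\,\omega_n\,m^* .$$

Let $s:\R^n\to\R$ be Lipschitz, with $\nabla s\ne0$ a.e. By the coarea formula, the push-forward measures $s_\#\mu$ and $s_\#\bigl(n^{-1/2}|\nabla s|\,\mu\bigr)$ have densities. We call them $a$ and $L$, respectively. For a.e.~$z$ one has
$$L(z)~=~\frac{\H^{n-1}\bigl(G\cap\{s=z\}\bigr)}{\sqrt n\,\omega_n}\,.$$
Integrals of functions of $z$ are taken over $\R$ unless otherwise indicated.

\begin{lemma}\label{l:21}
For any $n\ge2$ one has $V(G)\le\sqrt n\,\omega_n^2\int aL\,dz$. If $a$ is bounded and $m>\|L\|_\infty$, then a monotone motion with effort $\sqrt n\,\omega_nm$ clears $G$ in time
$$T~=~\frac1{\sqrt n}\int\frac{a}{m-L}\,dz .$$
\end{lemma}

{\bf Proof.} {\bf 1.} For $0<t<\omega_n$, let $z(t)$ be the smallest number such that $\Omega(t)\doteq G\cap\{s<z(t)\}$ has volume $t$. Then $G\cap\partial\Omega(t)\subseteq\{s=z(t)\}$, and the map $t\mapsto z(t)$ sends $dt$ to $\omega_na\,dz$. This gives the first claim.
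\v
{\bf 2.} Consider the Lipschitz functions
$$\tau(z)\doteq\frac1{\sqrt n}\int_{-\infty}^z\frac a{m-L}\,,\qquad\qquad f\doteq\tau\circ s,$$
and set $\Omega(t)\doteq G\cap\{f>t\}$. Since $0<f<T$ a.e.~on $G$, this motion joins $G$ to the empty set. Its boundary in $]0,T[\,\times G$ is the graph of $f$, with inner normal $(-1,\nabla f)/\sqrt{1+|\nabla f|^2}$. The left side of (\ref{adm}) therefore equals
$$\int_{G\cap\{t_1<f<t_2\}}\bigl(1+|\nabla f|\bigr)dx~=~\omega_n\int_{\{t_1<\tau<t_2\}}\bigl(a+\sqrt n\,\tau'L\bigr)dz~=~\sqrt n\,\omega_nm\,(t_2-t_1).$$
\endproof

We now introduce the functions which will be used near the ball. Write $x=r\theta$ with $r=|x|$. For a unit vector $\bfe$ define
\begin{equation}\label{se}
s_\bfe(x)\doteq\sqrt n\;\bfe\cdot\Phi(x),\qquad \Phi(x)\doteq g(r)\,\theta,\qquad
g(r)\doteq\begin{cases}\dfrac{2r}{1+r^2}&\hbox{if }r\le1,\\[2mm] 1&\hbox{if }1\le r\le2,\\ r/2&\hbox{if }r\ge2.\end{cases}
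\end{equation}
Inside $B$, the level sets of $s_\bfe$ are the equatorial disc and spherical caps perpendicular to $\partial B$. They continue as cones up to $r=2$, and as hyperplanes afterwards. For $r<2$ one has $g'=(g/r)\sqrt{1-g^2}$. From this it follows that, a.e.,
\begin{equation}\label{grad}
n^{-1/2}|\nabla s_\bfe|~=~\chi_1(r)\,q(s_\bfe)+\chi_2(r),
\end{equation}
where
$$q(z)\doteq\sqrt{(1-z^2/n)_+}\,,\qquad \chi_1(r)\doteq\frac{g(r)}r\,{\bf 1}_{\{r<2\}}\,,\qquad \chi_2(r)\doteq\frac12\,{\bf 1}_{\{r\ge2\}}\,.$$

Call $a_0,L_0$ the densities obtained for $G=B$ and $s=s_\bfe$. They do not depend on $\bfe$. Let $\vp(z)\doteq(2\pi)^{-1/2}e^{-z^2/2}$. The next two lemmas are proved in the Appendix. From here to the end of Section~\ref{s:5} we assume $n\ge7$.

\begin{lemma}\label{l:22}
The functions $a_0,L_0$ are even and nonincreasing in $|z|$. Both converge pointwise to $\vp$ as $n\to\infty$. Moreover $c\le m^*\le C$, and
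$$c\,{\bf 1}_{[-1,1]}(z)\le a_0(z)\le C,\qquad\qquad m^*-Cz^2\le L_0(z)\le m^*e^{-z^2/4}.$$
\end{lemma}

\begin{lemma}\label{l:23}
One has $V(B)=\sqrt n\,\omega_n^2\int a_0L_0\,dz$. The eradication time of $B$ is infinite for $m\le m^*$, while
\begin{equation}\label{TB}
\T\bigl(B,\sqrt n\,\omega_nm\bigr)~=~\frac1{\sqrt n}\int\frac{a_0}{m-L_0}\,dz\qquad\hbox{for }m>m^*.
\end{equation}
\end{lemma}

\begin{definition}
We say that $G$ {\bf has gain} $\gamma\ge0$ if the following two conditions hold, for Lipschitz functions $s$ with $\nabla s\neq0$ a.e.
\begin{itemize}
\item[(a)] For some $s$, one has $\int aL\,dz\le\int a_0L_0\,dz-\gamma$.
\item[(b)] For each $m>m^*$ there is an $s$ such that $a$ is bounded, $\|L\|_\infty<m-\gamma$, and
$$\int\frac a{m-\gamma-L}\,dz~\le~\int\frac{a_0}{m-L_0}\,dz .$$
\end{itemize}
\end{definition}
A set with gain $\gamma$ also has every smaller gain.

The function $x_0\mapsto\int|x-x_0|\,d\mu$ is ${\cal C}^1$ and coercive. After a translation we can assume that its minimum is attained at the origin, so that
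\begin{equation}\label{cent}
\int\frac x{|x|}\,d\mu~=~0 .
\end{equation}
A bounded open set of volume $\omega_n$ which satisfies (\ref{cent}) will be called {\bf centered}. We measure its distance from the ball by
\begin{equation}\label{eps}
\ve=\ve(G)\doteq\int\Delta(x)\,d|h|,\qquad\quad h\doteq\mu-\mu_0\,,\qquad\Delta(x)\doteq\min\bigl\{|r-1|,1\bigr\}.
\end{equation}
Notice that $h$ has total mass zero, and that $h\le0$ on $B$ while $h\ge0$ outside $B$.

\begin{proposition}\label{p:near}
There are absolute constants $n_1$ and $\ve_1,c_1>0$ such that, for $n\ge n_1$, every centered set with $\ve\le\ve_1$ has gain $c_1\ve$.
\end{proposition}

\begin{proposition}\label{p:far}
For each $\ve_1>0$ there are $n_2$ and $c_2>0$ such that, for $n\ge n_2$, every centered set with $\ve\ge\ve_1$ has gain $c_2$.
\end{proposition}

{\bf Proof of Theorem~\ref{t:1}.} Let $n\ge n_0\doteq\max\{7,n_1,n_2\}$, and let $G$ be centered. Since $\ve\le2$, by the two propositions $G$ has gain $c\,\ve$. Under $\mu_0$ the variable $1-r^n$ is uniformly distributed on $[0,1]$. Hence
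$$\ve~\ge~\frac1n\int_{B\setminus G}(1-r^n)\,d\mu_0~\ge~\frac{\mu_0(B\setminus G)^2}{2n}~\ge~\frac{\alpha(G)^2}{8n}\,.$$
Because $m^*\le C$, the set $G$ has gain $c_0m^*\alpha(G)^2/n$ for an absolute constant $c_0>0$. Statements (i) and (ii) now follow from Lemmas~\ref{l:21} and~\ref{l:23}, together with the bound $\int a_0L_0\,dz\le m^*$. In turn they imply (\ref{main}).

Finally, let $\alpha(G)>0$ and $M\ge M^*$. Apply (ii) with $M+c_0\alpha(G)^2M^*/n$ in place of $M$. Since (\ref{TB}) is finite and strictly decreasing in $m$, we obtain $\T(G,M)<\T(B,M)$.
\endproof

\section{An energy estimate}
\label{s:3}

Throughout this section $G$ is centered and $\ve<1$. Our goal is to show that, for a random direction $\bfe$, the mean square distance between $(a,L)$ and $(a_0,L_0)$ is a small multiple of $\ve$ when $n$ is large and $\ve$ is small.

Let $\varrho$ be the distribution of $\theta=x/|x|$ under $\mu$, and let $\varrho_0$ be the uniform probability on the unit sphere. This sphere has Ricci curvature $n-2$. Therefore it satisfies Talagrand's transport inequality \cite{OV}: for every probability density $f$, the quadratic Wasserstein distance obeys
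\begin{equation}\label{tal}
W_2(f\varrho_0,\varrho_0)^2~\le~\frac2{n-2}\int f\log f\,d\varrho_0\,.
\end{equation}

\begin{lemma}\label{l:31}
There is a pair of random vectors $U_1,U_0$, with laws $\varrho,\varrho_0$, such that $\EE|U_1-U_0|^2\le10\,\ve$.
\end{lemma}

{\bf Proof.} {\bf 1.} For all $u\ge0$ one has
\begin{equation}\label{ent}
u\log u-u+1~\le~2n\int_1^u(v^{1/n}-1)\,dv .
\end{equation}
For $u\ge1$ this follows from $\log v\le n(v^{1/n}-1)$. For $u\le1$ the left side is at most $(1-u)^2$, and we use $1-v\le n(1-v^{1/n})$.
\v
{\bf 2.} Define
$$f(\theta)\doteq\int_0^{2^n}{\bf 1}_G(v^{1/n}\theta)\,dv,\qquad\qquad\eta\doteq\mu\{r\ge2\}\le\ve .$$
Then $f\varrho_0\le\varrho$ and $\int f\,d\varrho_0=1-\eta$. Since $v\mapsto v^{1/n}-1$ is increasing,
$$\int_1^{f(\theta)}(v^{1/n}-1)\,dv~\le~\int_0^{2^n}({\bf 1}_G-{\bf 1}_B)(v^{1/n}\theta)\,(v^{1/n}-1)\,dv .$$
The integral of the right side w.r.t.~$\varrho_0$ is at most $\ve$. By (\ref{ent}) it follows that
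$$\int f\log\frac f{1-\eta}\,d\varrho_0~\le~\int f\log f\,d\varrho_0+\eta~\le~2n\ve .$$
By (\ref{tal}), the measure $f\varrho_0$ can be transported onto $(1-\eta)\varrho_0$ with quadratic cost at most $4n\ve/(n-2)\le6\ve$. Transporting the remaining mass costs at most $4\eta\le4\ve$.
\endproof

Set $\chi_0\doteq1$. Consider the signed measures and the Riesz energies
$$\sigma_i\doteq\Phi_\#(\chi_ih),\quad i=0,1,2,\qquad\qquad I_k(\sigma)\doteq\iint\frac{d\sigma(X)\,d\sigma(Y)}{|X-Y|^k}\,.$$

\begin{lemma}\label{l:32}
For $k\in\{1,5\}$ and $i\in\{0,1,2\}$ one has $I_k(|\sigma_i|)<\infty$ and
$$I_k(\sigma_i)~\le~C\bigl(n^{-1/2}+\ve^{1/2}\bigr)\,\ve .$$
\end{lemma}

{\bf Proof.} Using a cutoff function independent of $n$, write $t^{-k}=F(t^2)+S(t)$, where $F$ is smooth and
$$|F^{(j)}(u)|\le C(1+u)^{-j}\quad(j=0,1,2),\qquad\qquad0\le S(t)\le t^{-5}\,{\bf 1}_{\{t<1/4\}}\,.$$

{\bf 1.} We begin with the singular part $S$. Fix $X\in\R^n$. The surface area of convex bodies is monotone under inclusion. Hence the portion of any sphere lying inside a ball of radius $t$ has area at most $n\omega_nt^{n-1}$. Since $g(r)\ge r/2$, this yields
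$$\varrho_0\bigl\{\theta\,;~|X-g(r)\theta|<t\bigr\}~\le~(2t/r)^{n-1}.$$
Therefore, for every $r>0$,
$$nr^{n-1}\int S\bigl(|X-g(r)\theta|\bigr)\,d\varrho_0(\theta)~\le~n\,2^{n-1}\int_0^{1/4}(n-1)\,t^{n-7}\,dt~\le~Cn2^{-n}.$$
In the outer region, where $\Phi(y)=y/2$, we also have
$$\frac1{\omega_n}\int_{|y|\ge2}S\bigl(|X-\Phi(y)|\bigr)\,dy~\le~2^n\int_0^{1/4}n\,t^{n-6}\,dt~\le~C2^{-n}.$$
Recall that $|h|$ has density at most $1/\omega_n$. If $t<1$, the set $\{\Delta\le t\}$ is a shell of thickness $2t$. If $t=1$, it is the union of the ball of radius 2 and the outer region. In both cases
$$\int_{\{\Delta(y)\le t\}}S\bigl(|X-\Phi(y)|\bigr)\,d|h|(y)~\le~Cn2^{-n}\,t .$$
Take $X=\Phi(x)$ and $t=\Delta(x)$. By symmetry it suffices to count twice the pairs with $\Delta(y)\le\Delta(x)$. This gives
\begin{equation}\label{sing}
\iint S\bigl(|\Phi(x)-\Phi(y)|\bigr)\,d|h|(x)\,d|h|(y)~\le~Cn2^{-n}\ve~\le~Cn^{-1/2}\ve .
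\end{equation}
Since $0\le\chi_i\le2$, this bounds the singular part of the energy. As $F$ is bounded, it also shows that $I_k(|\sigma_i|)<\infty$.
\v
{\bf 2.} Next we reduce the smooth part $K(X,Y)\doteq F(|X-Y|^2)$ to an integral over the sphere. For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\int\psi\,d\sigma$ over all 1-Lipschitz functions with $|\psi|\le1$. The kernel $K$, its gradient, and the operator norm of its Hessian are bounded by absolute constants. Hence the function $X\mapsto\int K(X,Y)\,d\sigma'(Y)$ and its directional derivatives are bounded by $C\|\sigma'\|_*$. Consequently
\begin{equation}\label{bil}
\Big|\iint K\,d\sigma\,d\sigma'\Big|~\le~C\,\|\sigma\|_*\|\sigma'\|_*\,.
\end{equation}
Put $\bar\sigma\doteq\varrho-\varrho_0$. For $\psi$ as above and $i=0,1$, one checks from (\ref{se}) that
$$\bigl|\chi_i(r)\,\psi(\Phi(x))-\psi(\theta)\bigr|~\le~C\Delta(x).$$
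Moreover $\chi_2\le\Delta$. Together with Lemma~\ref{l:31}, these bounds give
$$\|\sigma_0-\bar\sigma\|_*+\|\sigma_1-\bar\sigma\|_*+\|\sigma_2\|_*\le C\ve,\qquad\qquad\|\bar\sigma\|_*\le\sqrt{10\,\ve}\,.$$
By (\ref{bil}), up to an error $C\ve^{3/2}$ it only remains to estimate $\iint K\,d\bar\sigma\,d\bar\sigma$.
\v
{\bf 3.} On the unit sphere one has $K(\theta,\theta')=F(2-2\,\theta\cdot\theta')$. The measure $\bar\sigma$ has zero mass and, by (\ref{cent}), zero first moments. We can thus subtract from $K$ any affine function of $\theta\cdot\theta'$. In this way $K$ is replaced by $f(\theta\cdot\theta')$, where
$$|f'(u)|\le C|u|,\qquad|f''(u)|\le C\qquad\hbox{for }|u|\le1 .$$
Let $(U_1,U_0)$ be as in Lemma~\ref{l:31}, and let $(U_1',U_0')$ be an independent copy. Write
$$\zeta\doteq U_1-U_0\,,\qquad U_s\doteq U_0+s\zeta,\qquad w^2\doteq\EE|\zeta|^2,$$
and define $\zeta'$ and $U'_t$ in the same way. For $s,t\in[0,1]$, the vectors $U_s,U'_t$ have length at most 1. Integrating the mixed derivative of $f(U_s\cdot U_t')$ we find
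$$\iint K\,d\bar\sigma\,d\bar\sigma=\int_0^1\!\!\int_0^1\EE\Big[f'(U_s\cdot U'_t)\,(\zeta\cdot\zeta')+f''(U_s\cdot U'_t)\,(\zeta\cdot U'_t)(\zeta'\cdot U_s)\Big]ds\,dt .$$
The vector $U_0'$ is uniformly distributed on the sphere, and independent of $(U_1,U_0)$. Hence the ${\bf L}^2$ norms of the above factors satisfy
$$\|U_s\cdot U_t'\|_2\le n^{-1/2}+w,\qquad\qquad\|\zeta\cdot\zeta'\|_2\le w^2,$$
$$\|\zeta\cdot U'_t\|_2\le w\,(n^{-1/2}+w),\qquad\qquad\|\zeta'\cdot U_s\|_2\le w .$$
By the Cauchy--Schwarz inequality, the double integral is at most $Cw^2(n^{-1/2}+w)$. Since $w^2\le10\,\ve$, the proof is complete.
\endproof

Let $\bfe$ be uniformly distributed on the unit sphere. Call $u_i$ the density of $(s_\bfe)_\#(\chi_ih)$, and set
$$\delta^2=\delta(\bfe)^2~\doteq~\sum_{i=0}^2\|u_i\|^2_{H^2(\R)}\,.$$
With the convention $\widehat\sigma(\xi)=\int e^{-i\xi\cdot X}d\sigma(X)$, we have $\widehat u_i(\xi)=\widehat\sigma_i(\sqrt n\,\xi\,\bfe)$. We recall the Fourier representation of the Riesz energy \cite[Lemma 12.12]{Ma}, which extends to signed measures by polarization. If $0<k<n$ and $\sigma$ is compactly supported with $I_k(|\sigma|)<\infty$, in polar coordinates it reads
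\begin{equation}\label{riesz}
\EE\int_\R\bigl|\widehat\sigma(\sqrt n\,\xi\,\bfe)\bigr|^2|\xi|^{k-1}d\xi~=~\frac{2^k\,\Gamma(k/2)\,\Gamma(n/2)}{n^{k/2}\,\Gamma((n-k)/2)}\;I_k(\sigma).
\end{equation}
For fixed $k$, the coefficient tends to $2^{k/2}\Gamma(k/2)$ as $n\to\infty$. Taking $k=1$ and $k=5$, from Lemma~\ref{l:32} we obtain the key estimate
\begin{equation}\label{key}
\EE\,\delta^2~\le~C\bigl(n^{-1/2}+\ve^{1/2}\bigr)\,\ve .
\end{equation}

By (\ref{grad}), the densities $a,L$ associated with $G$ and $s_\bfe$ satisfy
$$b\doteq a-a_0=u_0\,,\qquad\qquad\lambda\doteq L-L_0=q\,u_1+u_2\,,\qquad\qquad\int b\,dz=0 .$$
When $\delta<\infty$ we work with continuous representatives. Set $y(z)\doteq\min\{|z|,1\}$. The Sobolev embedding and the bound $1-q\le y$ imply
\begin{equation}\label{sob}
\|b\|_2+\|b\|_\infty+\|\lambda\|_2+\|\lambda\|_\infty\le C\delta,\qquad\qquad|\lambda(z)-\lambda(0)|\le C\delta\,y(z).
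\end{equation}

\section{Sets close to a ball}
\label{s:4}

We keep the assumptions and the notation of the previous section. For $m>m^*$ define
$$\kappa\doteq m-m^*,\qquad D(z)\doteq m-L_0(z),\qquad Z\doteq\int\frac{a_0}{D^2}\,dz .$$
By Lemma~\ref{l:22},
\begin{equation}\label{DZ}
\kappa+c\,y^2\le D\le\kappa+Cy^2,\qquad\qquad Z~\ge~c\int_{-1}^1\frac{dz}{D^2}~\ge~\frac c{(1+\kappa)^2}\,.
\end{equation}
The first order changes in the required effort and in the slicing cost are
\begin{equation}\label{ell}
\ell_m\doteq\frac1Z\int\Big(\frac{a_0\,\lambda}{D^2}+\frac{L_0\,b}{mD}\Big)dz,\qquad\qquad\ell_\infty\doteq\int(a_0\lambda+L_0b)\,dz .
\end{equation}
We first show that they are negative on average.

\begin{lemma}\label{l:41}
For every $m\in\,]m^*,+\infty]$ one has $\EE\,\ell_m\le-c\,\ve$.
\end{lemma}

{\bf Proof.} {\bf 1.} In all cases $\ell_m=\int(w_1\lambda+w_2b)\,dz$, where the weights $w_1,w_2\ge0$ are bounded, even, and nonincreasing in $|z|$. Moreover $\int w_1\,dz=1$.

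Let $\vartheta$ be the first coordinate of $\sqrt n\,\bfe$. For fixed $x$, the variable $s_\bfe(x)$ has the law of $g(r)\vartheta$. By (\ref{grad}) and Fubini's theorem, $\EE\,\ell_m=\int W(r)\,dh$, where
$$W(r)\doteq\chi_1(r)\,\EE\,(qw_1)\bigl(g(r)\vartheta\bigr)+\chi_2(r)\,\EE\,w_1\bigl(g(r)\vartheta\bigr)+\EE\,w_2\bigl(g(r)\vartheta\bigr).$$

{\bf 2.} Set $A\doteq\EE\,(qw_1)(\vartheta)$. By Chebyshev's inequality, two nonincreasing functions of $|z|$ are nonnegatively correlated under any probability measure. Since $\EE\,q(\vartheta)\ge1-1/n$, this gives
$$A~\ge~\frac67\,\EE\,w_1(\vartheta).$$
The weight $w_1$ is the product of $a_0$ and a nonincreasing function of $|z|$. The same inequality, under the measure $a_0\,dz$, thus gives $\int_{-1}^1w_1\,dz\ge\int_{-1}^1a_0\,dz\ge c$. Both $q$ and the density of $\vartheta$ are bounded below on $[-1,1]$, see (\ref{pb}). Hence $A\ge c$.
\v
{\bf 3.} Using the monotonicity of the weights, we obtain
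$$\begin{array}{ll}
W(r)-W(1)~\ge~\Big(\dfrac2{1+r^2}-1\Big)A~\ge~(1-r)A\qquad&\hbox{if }r\le1,\\[4mm]
W(1)-W(r)~=~\Big(1-\dfrac1r\Big)A~\ge~\dfrac{r-1}2\,A&\hbox{if }1\le r<2,\\[4mm]
W(1)-W(r)~\ge~A-\dfrac12\,\EE\,w_1(\vartheta)~\ge~\dfrac A3&\hbox{if }r\ge2.
\end{array}$$
Recalling that $h$ has zero mass and changes sign across $\partial B$, we conclude
$$\EE\,\ell_m~=~\int\bigl(W(r)-W(1)\bigr)\,dh~\le~-\frac A3\,\ve .$$
\endproof

The eradication time blows up as $m\downarrow m^*$, so its Taylor expansion is not uniform in $m$. The next lemma shows that the effort needed to match a given time does admit a uniform second order bound.

\begin{lemma}\label{l:42}
There are absolute constants $\delta_0,\Lambda>0$ with the following property. If $\delta\le\delta_0$, $m>m^*$ and $m'\ge m+\ell_m+\Lambda\delta^2$, then
\begin{equation}\label{comp}
\|L\|_\infty<m',\qquad\qquad\int\frac a{m'-L}\,dz~\le~\int\frac{a_0}{m-L_0}\,dz .
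\end{equation}
\end{lemma}

{\bf Proof.} {\bf 1.} Whenever $\delta<\infty$, by (\ref{sob}) we have
$$|\ell_m-\lambda(0)|~\le~\frac{C\delta}Z\int\Big(\frac{a_0\,y}{D^2}+\frac{L_0}{mD}\Big)dz .$$
We estimate the right side by (\ref{DZ}) and Lemma~\ref{l:22}. If $\kappa\le1$, the integral is at most $C/\kappa$, while $Z\ge c\,\kappa^{-3/2}$. If $\kappa\ge1$, the integral is at most $C\kappa^{-2}\le CZ$. Therefore
\begin{equation}\label{l0}
|\ell_m-\lambda(0)|~\le~C\delta\,\min\{\sqrt\kappa,1\}.
\end{equation}
In particular, for an absolute constant $C_1\ge1$,
\begin{equation}\label{l1}
|\ell_m|\le C_1\delta,\qquad\qquad|\lambda-\ell_m|\le C_1\delta\sqrt D .
\end{equation}

{\bf 2.} Splitting the integrals at $|z|=1$ and using (\ref{sob}) and (\ref{DZ}), we find
$$\int\frac{|b\lambda|}{D^2}\,dz\le C\delta^2Z,$$
$$\Big|\int\frac b{D^2}\,dz\Big|~=~\Big|\int b\,\Big(\frac1{D^2}-\frac1{m^2}\Big)dz\Big|~\le~\|b\|_\infty\int\frac{2L_0}{mD^2}\,dz~\le~C\delta Z .$$
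Choose $\delta_0$ so small that $\delta\le\delta_0$ implies $\int aD^{-2}dz\ge Z/2$. Since $\int b\,dz=0$, the definition (\ref{ell}) can be rewritten as
$$\int\frac bD\,dz+\int\frac{a_0(\lambda-\ell_m)}{D^2}\,dz~=~0 .$$
Define $\bar\lambda\doteq\lambda-\ell_m-C_2\delta^2$. If the absolute constant $C_2$ is large enough, the above estimates yield
\begin{equation}\label{l2}
\int a\Big(\frac1D+\frac{\bar\lambda}{D^2}\Big)dz-\int\frac{a_0}D\,dz~=~\int\frac{b\,(\lambda-\ell_m)}{D^2}\,dz-C_2\delta^2\int\frac a{D^2}\,dz~\le~0 .
\end{equation}

{\bf 3.} Put $C_3\doteq C_1+C_2$, and assume first that $\kappa\ge4C_3^2\delta^2$. By (\ref{l1}),
$$|\bar\lambda|~\le~C_3\delta\sqrt D~\le~D/2 .$$
With $t\doteq2C_3^2\delta^2$ we then have $t(D+\bar\lambda)\ge\bar\lambda^2$. Equivalently,
$$\frac1{D-\bar\lambda+t}~\le~\frac1D+\frac{\bar\lambda}{D^2}\,.$$
If $m'\ge m+\ell_m+(C_2+2C_3^2)\delta^2$, then $m'-L\ge D-\bar\lambda+t\ge\kappa/2$. Hence (\ref{comp}) follows from (\ref{l2}).
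\v
{\bf 4.} If instead $\kappa<4C_3^2\delta^2$, we apply step {\bf 3} to $m_1\doteq m^*+4C_3^2\delta^2>m$. By (\ref{l0}),
$$m_1+\ell_{m_1}~\le~m+\ell_m+C\delta^2 .$$
Since the last integral in (\ref{comp}) is a decreasing function of $m$, the conclusion holds for a suitably large $\Lambda$.
\endproof

{\bf Proof of Proposition~\ref{p:near}.} By (\ref{sob}), after enlarging $C_1$ and $\Lambda$ we can assume that $|\ell_\infty|\le C_1\delta$, that $\Lambda\ge C_1/\delta_0$, and that
\begin{equation}\label{sl}
\int aL\,dz-\int a_0L_0\,dz~=~\ell_\infty+\int b\lambda\,dz~\le~\ell_\infty+\Lambda\delta^2 .
\end{equation}
Fix $m\in\,]m^*,+\infty]$. Lemma~\ref{l:41} and (\ref{key}) give
$$\EE\bigl[\ell_m+\Lambda\delta^2\bigr]~\le~-c\,\ve+C\Lambda\bigl(n^{-1/2}+\ve^{1/2}\bigr)\ve~\le~-c_1\ve,$$
provided that $n\ge n_1$ and $\ve\le\ve_1$. Here $n_1,\ve_1,c_1$ are absolute constants. Hence there is a direction $\bfe$ for which $\ell_m+\Lambda\delta^2\le-c_1\ve$. For this direction $\Lambda\delta^2\le|\ell_m|\le C_1\delta$, so that $\delta\le\delta_0$.

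If $m=\infty$, condition (a) now follows from (\ref{sl}). If $m<\infty$, then $a=a_0+b$ is bounded, and condition (b) follows from Lemma~\ref{l:42} with $m'=m-c_1\ve$.
\endproof

\section{Sets far from a ball}
\label{s:5}

In this regime parallel hyperplanes are good enough. We shall use the following case of the Brascamp--Lieb--Luttinger inequality \cite{BLL}. Let $X_1,Y_1,\dots,X_k,Y_k$ be independent with law $\mu$, and set $\Sigma_k\doteq\sum_i(X_i-Y_i)$. Define $\Sigma_k^0$ in the same way, with $\mu_0$ in place of $\mu$. Then, for every nonincreasing function $\psi\ge0$ which vanishes at infinity,
\begin{equation}\label{BLL}
\EE\,\psi\bigl(|\Sigma_k|\bigr)~\le~\EE\,\psi\bigl(|\Sigma^0_k|\bigr).
\end{equation}
As $n\to\infty$, independent uniform points of $B$ have lengths tending to 1 and inner products tending to 0, in probability. Hence $|\Sigma_k^0|^2\to2k$ in probability.
\v
{\bf Proof of Proposition~\ref{p:far}.} If the statement fails, there are centered sets $G_j$, in dimensions $n\geq j$, such that $\ve(G_j)\ge\ve_1$ and $G_j$ does not have gain $1/j$. We will show that, along a subsequence, these sets have a common gain $\gamma>0$. The index $j$ is omitted, and all limits are taken as $j\to\infty$.
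\v
{\bf 1.} Let $X,Y$ be independent with law $\mu$. By (\ref{BLL}) with $k=1$, along a subsequence $|X-Y|$ converges in law to a variable $R_\infty$ with values in $[\sqrt2,+\infty]$. We claim that
\begin{equation}\label{Rinf}
\PP\bigl(R_\infty>\sqrt2\bigr)>0 .
\end{equation}
Indeed, consider the ratio $Q\doteq|X-Y|^2/(|X|+|Y|)^2$. By the law of cosines,
$$1~\ge~Q~\ge~\frac12\Big(1-\frac X{|X|}\cdot\frac Y{|Y|}\Big).$$
Thus (\ref{cent}) implies $\EE\,Q\ge1/2$. Moreover, $\PP(|X|<t)\le t^n$.

If (\ref{Rinf}) fails, then $|X-Y|\to\sqrt2$, and hence $(Q-\frac12)_+\to0$, in probability. Since $\EE\,Q\ge1/2$, this forces $Q\to1/2$. It follows that $|X|+|Y|\to2$, and then that $|X|\to1$, in probability. But in this case $\ve\le\int\Delta\,d\mu+\int\Delta\,d\mu_0\to0$, against our assumption.
\v
{\bf 2.} Let $\bfv$ be a standard Gaussian vector in $\R^n$, and take $s(x)=\bfv\cdot x$. Then $L=n^{-1/2}|\bfv|\,a$. Recall that $\widehat\vp(\xi)=e^{-\xi^2/2}$. For fixed $\xi\neq0$ and $k\geq1$, by (\ref{BLL}) we have
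$$\EE\,|\widehat a(\xi)|^{2k}~=~\EE\exp\bigl(-\xi^2|\Sigma_k|^2/2\bigr)~\le~\widehat\vp(\xi)^{2k}+o(1).$$
Here $k$ is arbitrary and $|\widehat a|\le1$. By Markov's inequality, it follows that $\EE\bigl(|\widehat a(\xi)|-\widehat\vp(\xi)\bigr)_+\to0$.

To control large frequencies, observe that $\PP(|X-Y|<t)\le t^n$. Therefore
$$\EE\int\xi^2|\widehat a|^2\,d\xi~=~\sqrt{2\pi}\;\EE\,|X-Y|^{-3}~\le~C,$$
and hence $\EE\int_{|\xi|>N}|\widehat a|\,d\xi\le CN^{-1/2}$. We conclude that
\begin{equation}\label{dom}
\EE\int\bigl(|\widehat a|-\widehat\vp\bigr)_+\,d\xi~\to~0 .
\end{equation}

{\bf 3.} Set $f\doteq\min\{|\widehat a|,\widehat\vp\}$. By (\ref{Rinf}), for every $\xi\ne0$ one has
$$\limsup\,\EE\,f(\xi)~\le~\bigl(\EE\,e^{-\xi^2R_\infty^2/2}\bigr)^{1/2}~<~\widehat\vp(\xi).$$
The variable $\int_{-1}^1(\widehat\vp-f)\,d\xi$ takes values in $[0,2]$. By Fatou's lemma, its expectation is eventually at least $2\eta$, for some fixed $\eta>0$. It is then at least $\eta$ with probability at least $\eta/2$. Recalling (\ref{dom}), for all large $j$ we can select one vector $\bfv$ so that
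\begin{equation}\label{sel}
\frac{|\bfv|}{\sqrt n}\to1,\qquad\quad\bigl\|\,|\widehat a|-f\,\bigr\|_1\to0,\qquad\quad\int_{-1}^1(\widehat\vp-f)\,d\xi\ge\eta .
\end{equation}

{\bf 4.} With this choice $\widehat a$ is integrable. Hence $a$ is bounded, and Fourier inversion gives
\begin{equation}\label{sup}
\limsup\|L\|_\infty~\le~\vp(0)-\frac\eta{2\pi}\,.
\end{equation}
For a fixed integer $k\ge1$, write $u^{*k}$ for the convolution of $k$ copies of $u$. Then
$$(2\pi)^k\int a^{k+1}dz~=~\widehat a^{\,*(k+1)}(0)~\le~f^{*(k+1)}(0)+o(1)~\le~\int f\,\widehat\vp^{\,*k}\,d\xi+o(1).$$
In the first inequality we used (\ref{sel}), together with the fact that all factors are bounded in ${\bf L}^1\cap{\bf L}^\infty$. If $f$ is replaced by $\widehat\vp$, the last integral becomes $(2\pi)^k\int\vp^{k+1}dz$. Since $\widehat\vp^{\,*k}$ has a positive minimum on $[-1,1]$, the last condition in (\ref{sel}) implies
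\begin{equation}\label{mom}
\limsup\int aL^k\,dz~<~\int\vp^{k+1}\,dz~\le~\liminf\int a_0L_0^k\,dz .
\end{equation}
The second inequality follows from Lemma~\ref{l:22} and Fatou's lemma.
\v
{\bf 5.} Consider the norms
$$N_k\doteq\Big(\int aL^k\,dz\Big)^{1/k}\le\|L\|_\infty\,,\qquad\qquad N^0_k\doteq\Big(\int a_0L_0^k\,dz\Big)^{1/k}\le m^* .$$
They are nondecreasing in $k$. Fix $k_0$ so large that $\bigl(\int\vp^{k_0+1}dz\bigr)^{1/k_0}>\vp(0)-\eta/2\pi$. By (\ref{sup}) and (\ref{mom}) there is $\gamma>0$ such that, for all large $j$,
$$\|L\|_\infty+\gamma\le N^0_{k_0}\,,\qquad\qquad N_k+\gamma\le N_k^0\quad\hbox{for }1\le k\le k_0\,.$$
Hence $N_k+\gamma\le N_k^0$ for every $k\ge1$. The case $k=1$ is condition (a). For $m>m^*$ we have $\|L\|_\infty<m-\gamma$, and Minkowski's inequality yields
$$\int\frac{a\,dz}{m-\gamma-L}~=~\sum_{k\ge0}\int\frac{a\,(L+\gamma)^k}{m^{k+1}}\,dz~\le~\sum_{k\ge0}\int\frac{a_0L_0^k}{m^{k+1}}\,dz~=~\int\frac{a_0\,dz}{m-L_0}\,.$$
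This is condition (b). Therefore $G_j$ has gain $\gamma$ for all large $j$ in our subsequence, a contradiction.
\endproof

\section{Low dimensions and sharpness}
\label{s:6}

Without any restriction on the dimension, flat slices give the following weaker estimate.

\begin{proposition}\label{p:61}
For every $n\ge2$ and every bounded open set $G\subset\R^n$ with $|G|=\omega_n$,
$$V(G)~\le~\omega_{n-1}^2\int_{-1}^1(1-t^2)^{n-1}\,dt .$$
In particular, every nonempty bounded open set in the plane satisfies
$$V(G)~\le~\frac8{\pi(1+\log4)}\,V(G^*)~<~1.068\;V(G^*).$$
\end{proposition}

{\bf Proof.} Take $s(x)=\sqrt n\;\bfe\cdot x$, so that $L=a$. By (\ref{riesz}) with $k=1$, the average of $\int a^2dz$ over $\bfe$ is a dimensional constant times $I_1(\mu)$. By (\ref{BLL}) we have $I_1(\mu)\le I_1(\mu_0)$. Hence, for some $\bfe$, the bound in Lemma~\ref{l:21} does not exceed the cost of slicing $B$ by parallel hyperplanes. This is the first claim. For $n=2$ this cost equals $16/3$, while $V(B)=\frac{2\pi}3(1+\log4)$ by the Appendix of \cite{BCM}.
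\endproof

\begin{example}\label{ex:61}{\rm
The factor $1/n$ in Theorem~\ref{t:1}(i) cannot be replaced by one that decays more slowly. Let $G$ be the ellipsoid with one semiaxis $1/2$, along the $x_1$-axis, and all other semiaxes $2^{1/(n-1)}$. The diagonal linear map from $G$ onto $B$ preserves volumes, and multiplies perimeters by at most $2^{1/(n-1)}$. Since $V(B)$ is the integral of the isoperimetric profile of $B$ (see the Appendix), we obtain
$$V(G)~\ge~2^{-1/(n-1)}\,V(B)~\ge~\Big(1-\frac{\log2}{n-1}\Big)V(B).$$
On the other hand, consider the slab $\{\sqrt n\,|x_1|<1/4\}$. For large $n$ it contains more than $0.38$ of the volume of $G$, and less than $0.2$ of the volume of any translate of $B$. Hence $\alpha(G)$ stays bounded away from zero.}
\end{example}

\begin{remark}{\rm
A monotone motion with effort $M$ sweeps out $G$ by sets of relative perimeter at most $M$. The limit $M\downarrow M^*$ in Theorem~\ref{t:1}(ii) is thus a sharp bound for the width of $G$, valid for $n\ge n_0$. Such a bound is false in the plane. Indeed, the width of an equilateral triangle is its height \cite{BMS,CC}, which exceeds the diameter of the disc with the same area. This rules out neither of the inequalities (\ref{main}) for $n=2$, since the definition of $\T$ allows motions that are not monotone.}
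\end{remark}

\section{Appendix: the optimal strategies for a ball}
\label{s:A}

{\bf Proof of Lemma~\ref{l:22}.} The first coordinate of $\sqrt n\,\bfe$ has density
$$p(z)=p(0)\Big(1-\frac{z^2}n\Big)_+^{(n-3)/2},\qquad\qquad p(0)=\frac{(n-1)\,\omega_{n-1}}{n^{3/2}\,\omega_n}\,.$$
As $n\to\infty$, this converges to $\vp$ locally uniformly. In particular $c\le p(0)\le C$. For $n\ge7$ one has
\begin{equation}\label{pb}
p(0)\,\Big(1-\frac{z^2}2\Big)~\le~p(z)~\le~p(0)\,e^{-z^2/4}.
\end{equation}
By (\ref{se}) and (\ref{grad}),
$$a_0(z)=\int p\Big(\frac z{g(r)}\Big)\frac{d\mu_0}{g(r)}\,,\qquad\qquad L_0(z)=q(z)\int p\Big(\frac z{g(r)}\Big)\frac{d\mu_0}r\,.$$
These functions are continuous, even, and nonincreasing in $|z|$. Since $\int r^{-k}d\mu_0=n/(n-k)$, we get $L_0(0)=\frac n{n-1}\,p(0)=m^*$.

On $B$ we have $r\le g(r)\le1$. Together with (\ref{pb}) and the bounds $1-z^2/n\le q\le1$, this yields
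$$p(0)\Big(1-\frac{n\,z^2}{2(n-2)}\Big)~\le~a_0(z)~\le~m^*,$$
$$m^*-\Big(\frac{n\,p(0)}{2(n-3)}+\frac{m^*}n\Big)z^2~\le~L_0(z)~\le~m^*e^{-z^2/4}.$$
Finally, as $n\to\infty$ one has $r\to1$ in $\mu_0$-probability, while $1/r$ stays bounded in ${\bf L}^2(\mu_0)$. Hence $a_0$ and $L_0$ converge pointwise to $\vp$.
\endproof

{\bf Proof of Lemma~\ref{l:23}.} {\bf 1.} The upper bounds follow from Lemma~\ref{l:21}. For the lower bounds we use the solution of the relative isoperimetric problem in a ball \cite{BS}, \cite[\S18.1]{BZ}. Namely, a subset of $B$ cut off by a sphere or a hyperplane perpendicular to $\partial B$ has the least relative perimeter among all subsets with the same volume. The sets $B\cap\{s_\bfe<z\}$ are of this form. The isoperimetric profile $J$ of $B$ is thus the continuous function determined by
$$J\Big(\omega_n\int_{-\infty}^za_0\Big)~=~\sqrt n\,\omega_n\,L_0(z),\qquad\qquad|z|\le\sqrt n .$$
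Hence every slicing of $B$ costs at least $\int_0^{\omega_n}J(v)\,dv=\sqrt n\,\omega_n^2\int a_0L_0\,dz$.
\v
{\bf 2.} For the minimum time we argue as in \cite[Theorem 4.1]{BMS}. Let $\Omega$ be an admissible motion with effort $M>M^*$, which clears $B$ in time $T$. The function $v(t)\doteq|\Omega(t)|$ has bounded variation. Over the portion of $\partial^*\Omega$ appearing in (\ref{adm}), the integral of $\nu_0$ is the increment of $v$. The integral of $|\nu'|$ is the time integral of the relative perimeter of $\Omega(t)$; see \cite{AFP}. Therefore, in the sense of measures,
$$v'~\ge~J(v)-M .$$
In particular, the singular part of $v'$ is nonnegative. The function $\Psi(v)\doteq\int_0^v\frac{dw}{M-J(w)}$ is ${\cal C}^1$ and increasing. The chain rule in BV then gives $(\Psi\circ v)'\ge-1$. We conclude that
$$T~\ge~\Psi(\omega_n)~=~\frac1{\sqrt n}\int\frac{a_0}{m-L_0}\,dz .$$

{\bf 3.} By Lemma~\ref{l:22}, the last integral tends to $+\infty$ as $m\downarrow m^*$. A motion which is admissible for some effort is also admissible for every larger effort. Hence $B$ cannot be cleared in finite time when $m\le m^*$.
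\endproof

\end{document}
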